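# UNIFORM BAHADUR REPRESENTATION FOR HIGH-DIMENSIONAL QUANTILE REGRESSION: A PROOF BY COUNTING ELEMENTAL FITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bradic and Kolar (2017) gave a Bahadur representation of the debiased $\ell_1$-penalized quantile regression estimator that is uniform over a range of quantiles. We give a short proof with the same remainder. A vertex solution of the penalized problem interpolates as many observations as it has nonzero coefficients. Given those observations, it is independent of all the other errors. A union bound therefore replaces the analysis of a discontinuous empirical process over a sparse ball. The same union bound gives the rate and the sparsity of the initial estimator, so no earlier result on quantile regression is needed.

**Keywords:** Bahadur representation; debiasing; elemental subsets; quantile process; sample compression.

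## 1 Introduction

Confidence bands for high-dimensional regression quantiles rest on a linear approximation that holds at many quantile levels at once. We study this approximation in the model

$$Y_i=X_i^\top\beta^*+u_i,\qquad i=1,\dots,n. \tag{1.1}$$

The vectors $X_i=(1,x_{i1},\dots,x_{ip})^\top$ are i.i.d. The errors $u_i$ are i.i.d. and independent of the design, with distribution function $F$ and density $f$. The conditional $\tau$-quantile of $Y_i$ is $X_i^\top\beta^*(\tau)$, where $\beta^*(\tau)=\beta^*+F^{-1}(\tau)e_0$. With $\psi_\tau(t)=\tau-\mathbb I\{t<0\}$ and $\rho_\tau(t)=t\psi_\tau(t)$, the penalized estimator is

$$\widehat\beta(\tau)\in\arg\min_{b\in\mathbb R^{p+1}}\ \frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^\top b)+\sum_{j=0}^p\lambda_j(\tau)|b_j|. \tag{1.2}$$

Bradic and Kolar (2017) remove its bias by a one-step correction in the manner of Zhang and Zhang (2014) and van de Geer et al. (2014). Their main result, Theorem 3.1 of that paper, is a Bahadur (1966) representation of the corrected estimator, uniform in $\tau$.

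Their proof has two substantial parts. First, the rate and sparsity of $\widehat\beta(\tau)$ are imported from Belloni and Chernozhukov (2011), whose analysis uses a restricted cone, a quadratic minorant of the risk and chaining. Second, the score is controlled over all sparse vectors near $\beta^*(\tau)$. This takes a net in both the parameter and the quantile, and a further argument for the oscillation of the indicators within each cell.

Related work also relies on empirical process theory. Zhao et al. (2014) treat finitely many quantiles with a maximal inequality and Bousquet's inequality. Giessing and Wang (2023) and Sun and Xia (2025) obtain uniform results for other debiased estimators. Yan et al. (2023) and Chang et al. (2026) avoid the discontinuity by smoothing the loss, which changes the estimator. Jacobson et al. (2026) reduce to an oracle estimator under a minimum signal condition.

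We observe that there is no need to control the score on a ball. The vertex solutions of (1.2), for all $\tau$ together, belong to one finite list. A member of this list with $t$ nonzero coefficients is specified by $t$ covariates and $t$ observations. After conditioning on the design and these observations, its score is a sum of independent terms, apart from $t$ bounded ones. There are at most $(n(p+1))^t$ such members, and a union bound over them costs exactly the factor $s\log(p\vee n)$ that appears in the theorem. This one argument supplies both parts of the proof, without chaining, entropy bounds or a cone condition.

The ingredients have a long history. The interpolation property is due to Koenker and Bassett (1978). They obtain the exact density of a regression quantile by summing over interpolated subsets, and Portnoy (2012) expands that density in fixed dimension. Conditioning on the observations that determine a fit and then taking a union bound is the sample compression argument of Littlestone and Warmuth (1986); see also Floyd and Warmuth (1995) and Devroye et al. (1996, Chapter 4). Attias et al. (2024) give a compression scheme for least absolute deviation regression. Our contribution is to apply this argument to the increment of the score, whose variance is small, and to the optimality conditions of (1.2). We have not seen it used for these purposes.

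### 1.1 Organization of the Paper

Section 2 defines the estimator and reduces the problem to the finite list. Section 3 states the theorem and three lemmas, and Section 4 discusses their scope. All proofs are in Section 5.

### 1.2 Notation

Coordinates are indexed by $0,\dots,p$, with basis vectors $e_j$. The design matrix $X$ has rows $X_i^\top$. We write $X_J$ for its columns in a set $J$, and $X_{H,J}$ when the rows are also restricted to $H$. For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the largest absolute entry, the largest absolute column sum and the operator norm. Let $\widehat\Sigma=X^\top X/n$, $\Sigma=\mathbb E\widehat\Sigma$, $\Omega=\Sigma^{-1}$ and $M=\|\Omega\|_1$. Let $\bar s$ be the largest number of nonzero entries in a column $\Omega_j$.

Fix $\epsilon\in(0,1/2]$ and set $\mathcal T=[\epsilon,1-\epsilon]$. Put $S=\{0\}\cup\operatorname{supp}(\beta^*)$, $s=|S|$, and

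$$\ell=\log(p\vee n),\qquad \omega=\sqrt{\frac{\log p}{n}},\qquad r=\sqrt{\frac{s\ell}{n}}.$$

"With high probability" means with probability tending to one as $n,p\to\infty$. The positive constants $c,C$ may change between occurrences. They never depend on $n,p,s,\tau$ or $\beta^*$.

## 2 Preliminaries: de-biased estimator and elemental fits

We use the tuning of Bradic and Kolar (2017):

$$\lambda_j(\tau)=\lambda\sqrt{\tau(1-\tau)\widehat\Sigma_{jj}},\qquad \lambda=c_1\omega,\qquad \gamma_n=c_2M\omega,\qquad L_n=c_3\Lambda_{\min}^{-1/2}(\Sigma)\sqrt\ell. \tag{2.1}$$

Everything below also holds if the intercept is not penalized. Let $\widehat d_j$ be a solution, selected using $X$ alone, of

$$\min_d\|d\|_1\quad\text{subject to}\quad\|\widehat\Sigma d-e_j\|_\infty\le\gamma_n,\quad\|Xd\|_\infty\le L_n. \tag{2.2}$$

The *unsymmetrized* matrix $\widehat D$ has rows $\widehat d_j^\top$. The *symmetrized* matrix replaces its $(j,j')$ and $(j',j)$ entries by the one of smaller absolute value. We cover both choices. With $\varsigma(\tau)=1/f(F^{-1}(\tau))$, the debiased estimator is

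$$\bar\beta(\tau)=\widehat\beta(\tau)+\frac{\varsigma(\tau)}n\widehat D\sum_{i=1}^nX_i\,\psi_\tau\big(Y_i-X_i^\top\widehat\beta(\tau)\big).$$

Writing $z_i^*=\psi_\tau(u_i-F^{-1}(\tau))$, its Bahadur remainder is

$$R(\tau)=\bar\beta(\tau)-\beta^*(\tau)-n^{-1}\varsigma(\tau)\widehat DX^\top z^*.$$

Call a vector $b$ with support $T$ *elemental* if $b_T=X_{H,T}^{-1}Y_H$ for some set $H$ of $|T|$ observations with $X_{H,T}$ invertible. This includes $b=0$. Call $z\in[\tau-1,\tau]^n$ a *score* for $(b,\tau)$ if $z_i=\psi_\tau(Y_i-X_i^\top b)$ whenever $Y_i\ne X_i^\top b$. Thus scores are the subgradients of the check loss at the residuals. To each triple $(b,\tau,z)$ we attach

$$J=T\cup S,\quad k=|J|,\quad \delta=b-\beta^*(\tau),\quad m_i=F\big(F^{-1}(\tau)+X_i^\top\delta\big)-\tau,\quad \xi=z+m. \tag{2.3}$$

For nonrandom $b$, the vector $\xi$ is the score centered at its conditional mean given $X$.

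**Proposition 2.1.** *Suppose $\lambda_j(\tau)>0$ for $j\ge1$. Every minimizer $\widehat\beta(\tau)$ of (1.2) is a convex combination of elemental minimizers $b$, each of which has $z=(\psi_\tau(Y_i-X_i^\top\widehat\beta(\tau)))_{i\le n}$ as a score. The remainder $R(\tau)$ is the same convex combination of the vectors $\Delta_1+\Delta_2+\Delta_3$, where*

$$\Delta_1=\frac{\varsigma(\tau)}n\widehat DX^\top(\xi-z^*),\qquad \Delta_2=(I-\widehat D\widehat\Sigma)\delta,\qquad \Delta_3=\frac1n\widehat DX^\top\big(X\delta-\varsigma(\tau)m\big).$$

The three terms correspond to those in Proposition 2.1 of Bradic and Kolar (2017). Here they need to be bounded only at elemental vectors.

## 3 Uniform Bahadur Representation

We work under the following conditions.

- **(D)** $f\le f_{\max}$ on $\mathbb R$. On $\{t:\epsilon/2<F(t)<1-\epsilon/2\}$, $f$ is differentiable with $f\ge f_{\min}>0$ and $|f'|\le f'_{\max}$.
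- **(X)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$. For every unit vector $v$, the sub-Gaussian norm of $X_i^\top v$ is at most $\sigma_X$.
- **(S)** $s\ell=o(n)$.

**Theorem 3.1.** *Assume (D), (X) and (S), and let $c_1,c_2,c_3$ in (2.1) be sufficiently large constants. Suppose that $M$ is bounded or, more generally, that*

$$\min\{M^3,\ \bar sM^4\omega\}=O(1). \tag{3.1}$$

*Then, for any choice of minimizers $\widehat\beta(\tau)$ and either version of $\widehat D$,*

$$\sqrt n\big(\bar\beta(\tau)-\beta^*(\tau)\big)=\frac{\varsigma(\tau)}{\sqrt n}\widehat D\sum_{i=1}^nX_i\psi_\tau\big(u_i-F^{-1}(\tau)\big)+O_P\left(\frac{L_n(s\ell)^{3/4}}{n^{1/4}}\vee\frac{L_ns\ell}{n^{1/2}}\right) \tag{3.2}$$

*in the $\ell_\infty$ norm, uniformly in $\tau\in\mathcal T$. For the unsymmetrized matrix, (3.1) can be dropped if $Ms\ell/\sqrt n$ is added to the remainder.*

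Display (3.2) is the conclusion of Theorem 3.1 of Bradic and Kolar (2017). Condition (D) is a local, weaker form of theirs. Two conventions of that paper are made explicit here.

First, (S) is the meaning of their $s\ll n$. The results they import also require $s\ell/n$ to be small, and (3.2) is informative only in that case.

Second, their bound on $\Delta_2$ carries a factor $M$ through $\gamma_n$, and they absorb it as a constant. Condition (3.1) covers this case for any $\bar s$. Since $M\le\bar s/\Lambda_{\min}$, it also covers the growing $M$ of their Lemma 9, where $\bar s^2M^3\sqrt{\ell/n}\to0$. Some restriction on $M$ is needed, because $\gamma_n\ge1$ forces $\widehat D=0$.

The theorem follows from Proposition 2.1 and three lemmas, each stated under (D), (X), (S) and the tuning above.

**Lemma 1.** *Let $A$ be an $n\times(p+1)$ matrix that depends only on $X$. With high probability, for every elemental $b$, every $\tau\in\mathcal T$ and every score $z$ for $(b,\tau)$,*

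$$\|A^\top(\xi-z^*)\|_\infty\le C\|A\|_{\max}\Big(\sqrt{k\ell\,\|m\|_1}+k\ell\Big), \tag{3.3}$$

$$\|X_J^\top\xi\|_2\le C\|X_J\|_2\sqrt{k\ell}. \tag{3.4}$$

Lemma 1 does not require $b$ to be close to $\beta^*(\tau)$ or $k$ to be small. It can therefore be used to prove both facts.

**Lemma 2.** *With high probability, every elemental minimizer of (1.2), at every $\tau\in\mathcal T$, satisfies*

$$k\le Cs,\qquad\|\delta\|_2\le Cr,\qquad\|X\delta\|_2\le C\sqrt n\,r.$$

These are the bounds of Belloni and Chernozhukov (2011). We derive them from Lemma 1 and the optimality conditions. Bounding the support size through those conditions follows their paper and Bickel et al. (2009).

**Lemma 3.** *With high probability, (2.2) is feasible for all $j$, and the following hold for all $\delta\in\mathbb R^{p+1}$.*

*(a) For the unsymmetrized matrix, $\|X\widehat D^\top\|_{\max}\le L_n$ and $\|(I-\widehat D\widehat\Sigma)\delta\|_\infty\le\gamma_n\|\delta\|_1$.*

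*(b) Under (3.1), for either matrix, $\|X\widehat D^\top\|_{\max}\le CL_n$ and $\|(I-\widehat D\widehat\Sigma)\delta\|_\infty\le C(\omega\|\delta\|_1+\sqrt\omega\,\|\delta\|_2)$.*

Part (a) restates the constraints in (2.2) and is what the original proof uses. Symmetrization need not preserve those constraints, so we add part (b), by the method of Cai et al. (2011).

## 4 Discussion

The representation extends at once to an estimated sparsity function. If $\widehat\varsigma=\theta\varsigma$ replaces $\varsigma$ in both the estimator and the linear term, the remainder becomes $\theta R+(1-\theta)(\widehat\beta(\tau)-\beta^*(\tau))$. Hence an error $\sup_{\mathcal T}|\widehat\varsigma-\varsigma|=O_P(\eta_n)$ with $\eta_n=O(1)$ adds $\eta_n\sqrt{s\ell}$ to (3.2). For $\eta_n=s^{1/2}(\ell/n)^{1/4}$, this is the extra term in Theorem 4.2 of Bradic and Kolar (2017). We do not revisit their rank score estimator of $\varsigma$ or the Gaussian approximation of the linear term.

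Our argument uses the fact that (1.2) is a linear program. Unlike a bound over a whole sparse ball, it does not cover an arbitrary sparse initial estimator. The theorem does not need that generality.

# Supplementary Material

## 5 Technical Proofs

### 5.1 Preparatory Lemmas

This subsection collects standard facts. Let $w\in\mathbb R^n$ have independent centered coordinates bounded by $2$. Let $a\in\mathbb R^n$ be fixed, and let $P$ be a fixed orthogonal projection of rank at most $x$. Each of the bounds

$$|a^\top w|\le C\|a\|_\infty\Big(\sqrt{x\textstyle\sum_i\operatorname{Var}w_i}+x\Big),\qquad\|Pw\|_2\le C\sqrt x \tag{5.1}$$

fails with probability at most $2e^{-x}$. The first is Bernstein's inequality. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) applied to $w^\top Pw$.

Next, let $\mu(t)=F(F^{-1}(\tau)+t)-\tau$, so that $m_i=\mu(X_i^\top\delta)$. Let $h(t)=t^2/(1+t)$, which is convex and increasing on $[0,\infty)$. For $\tau\in\mathcal T$ and all real $t$, (D) gives

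$$|\mu(t)|\le C(|t|\wedge1),\qquad|t-\varsigma(\tau)\mu(t)|\le Ct^2,\qquad t\mu(t)\ge c\,h(|t|). \tag{5.2}$$

For $|t|\le\epsilon/(4f_{\max})$, use Taylor's formula. For larger $|t|$, use that $\mu$ is bounded and monotone.

**Lemma 4** (Sub-Gaussian designs). *Under (X) and (S), with high probability:*

*(a) $\|X\|_{\max}\vee\|X\Omega\|_{\max}\le C\sqrt\ell$ and $\|\widehat\Sigma-\Sigma\|_{\max}\vee\|\widehat\Sigma\Omega-I\|_{\max}\le C\omega$;*

*(b) $\|X_J\|_2\le C\sqrt n\,(1+\omega\sqrt{|J|})$ for every $J$;*

*(c) $n^{-1}\|Xv\|_1\ge c\|v\|_2-C\omega\|v\|_1$ for every $v$.*

*Proof.* (a) The entries of $X$ and $X\Omega$ have tails at most $2e^{-ct^2}$. The entries of the other two matrices are averages of centered sub-exponential variables, with tails at most $2e^{-cn(t^2\wedge t)}$ (Vershynin, 2012, Proposition 5.16). Take a union bound over the entries.

(b) For fixed $J$, $\|X_J\|_2\le C(\sqrt n+\sqrt{|J|}+t)$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39, applied to $X_J\Sigma_{JJ}^{-1/2}$). Take $t=C\sqrt{|J|\log p}$ and sum over $J$.

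(c) The inequality $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$ gives $\mathbb E|X_1^\top v|\ge c\|v\|_2$. Let $Z=\sup_{\|v\|_1\le1}\big|\|Xv\|_1-\mathbb E\|Xv\|_1\big|$, and let $\varepsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathbb Ee^{\omega Z}\le\mathbb E\exp\Big(4\omega\Big\|\sum_i\varepsilon_iX_i\Big\|_\infty\Big)\le2(p+1)e^{Cn\omega^2}.$$

Since $n\omega^2=\log p$, Markov's inequality gives $Z\le Cn\omega$ with high probability. □

### 5.2 Proofs for Section 2

*Proof of Proposition 2.1.* Consider the affine functions $b\mapsto Y_i-X_i^\top b$ and $b\mapsto b_j$. Define a polyhedron $Q$ by requiring each to be $\ge0$ if it is nonnegative at $\widehat\beta(\tau)$, and $\le0$ otherwise. Then $z$ is a score for every $b\in Q$.

The objective in (1.2) is coercive, and it is affine on $Q$. Its minimizers in $Q$ therefore form a bounded face containing $\widehat\beta(\tau)$. So $\widehat\beta(\tau)$ is a convex combination of vertices of $Q$ that are minimizers.

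Let $b$ be a vertex with support $T$, and let $E=\{i:Y_i=X_i^\top b\}$. If a nonzero $v$ supported on $T$ had $X_{E,T}v_T=0$, then $b\pm tv\in Q$ for small $t$, which is impossible at a vertex. So $X_{E,T}$ has $|T|$ linearly independent rows, and $b$ is elemental.

Finally, $\Delta_1+\Delta_2+\Delta_3=\delta+n^{-1}\varsigma(\tau)\widehat DX^\top(z-z^*)$. The vector $z$ is the same for all these vertices, so averaging gives $R(\tau)$. □

### 5.3 Proofs for Section 3

*Proof of Theorem 3.1.* Work on the events of Lemmas 1–4, with $A=X\widehat D^\top$ in Lemma 1. Take $\tau\in\mathcal T$ and $(b,z)$ as in Proposition 2.1. Lemma 2 and (5.2) give

$$k\ell\le Cnr^2,\qquad\|m\|_1\le C\sqrt n\,\|X\delta\|_2\le Cnr,\qquad\|\delta\|_1\le C\sqrt s\,r.$$

Using (3.3), Lemma 3(b), (5.2) and $\omega\sqrt s\le r$, we obtain

$$\|\Delta_1\|_\infty\le CL_n(r^{3/2}+r^2),\qquad\|\Delta_2\|_\infty\le C(r^2+r^{3/2}),\qquad\|\Delta_3\|_\infty\le\frac{CL_n}n\|X\delta\|_2^2\le CL_nr^2.$$

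By Proposition 2.1, $\sup_{\mathcal T}\|R(\tau)\|_\infty\le CL_n(r^{3/2}+r^2)$. Multiplying by $\sqrt n$ gives (3.2). For the last assertion use Lemma 3(a) instead, which gives $\|\Delta_2\|_\infty\le CMr^2$. □

*Proof of Lemma 1.* Condition on $X$. Fix a pair $(H,T)$ with $X_{H,T}$ square and invertible, and set $J=T\cup S$, $k=|J|$ and $x=10k\ell$. Condition also on $(u_i)_{i\in H}$. The vector $b$ with $b_T=X_{H,T}^{-1}Y_H$ and $b_{T^c}=0$ is now fixed, while the remaining errors are still i.i.d. with law $F$.

Put $y_i=X_i^\top(b-\beta^*)$. Almost surely $u_i\ne y_i$ for all $i\notin H$. For these $i$, every $\tau$ and every score,

$$\xi_i=F(y_i)-\mathbb I\{u_i<y_i\},\qquad \xi_i-z_i^*=m_i-\big(\mathbb I\{u_i<y_i\}-\mathbb I\{u_i<F^{-1}(\tau)\}\big).$$

Each of these two families consists of independent centered variables, and the first does not depend on $\tau$. The difference of indicators is nonzero with probability $|m_i|$, so $\operatorname{Var}(\xi_i-z_i^*)\le|m_i|$. For $i\in H$ we use only $|\xi_i|\le1$ and $|z_i^*|\le1$.

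Let $P$ be the projection onto the column space of $X_J$. By (5.1), outside an event of probability at most $4n^3(p+1)e^{-x}$,

$$\|P\xi\|_2\le C\sqrt x+\sqrt k,\qquad\Big|\sum_{i\notin H}A_{ij}(\xi_i-z_i^*)\Big|\le C\|A\|_{\max}\Big(\sqrt{x\|m\|_1}+x\Big). \tag{5.3}$$

Here the first bound holds for all $\tau$, and the second for all $j$ and all $\tau\in(0,1)$ that are multiples of $n^{-3}$.

There are at most $e^{3t\ell}$ pairs with $|T|=t$, and each has $k\ge t\vee1$. So (5.3) holds for all pairs except with probability at most

$$4\sum_{t\ge0}e^{3t\ell+5\ell-10(t\vee1)\ell}=O(e^{-2\ell}).$$

Since $X_J^\top\xi=X_J^\top P\xi$, this proves (3.4).

With probability at least $1-1/n$, no two of the uniform variables $F(u_i)$ are within $n^{-3}$ of each other. On this event, rounding $\tau$ to a multiple of $n^{-3}$ changes each of $z^*$ and $m$ by at most $2$ in the $\ell_1$ norm. Hence the second bound in (5.3) holds for all $\tau\in\mathcal T$, with a larger $C$. The indices in $H$ add at most $2k\|A\|_{\max}$, which proves (3.3). □

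*Proof of Lemma 2.* Work on the events of Lemma 4 and of Lemma 1 with $A=X$. In this proof, $c$ and $C$ do not depend on $c_1$.

Let $b$ be an elemental minimizer. By optimality there is a score $z$ such that $g=X^\top z/n$ satisfies $|g_j|\le\lambda_j(\tau)$ for all $j$, and $g_j=\lambda_j(\tau)\operatorname{sign}(b_j)$ for $j\in T$. By Lemma 4(a), $\lambda_j(\tau)\le C\lambda$ for all $j$, and $\lambda_j(\tau)\ge c\lambda$ for $j\ge1$. Since $|T\setminus S|=k-s$ and $g_j\delta_j\ge0$ for $j\notin S$,

$$\lambda\sqrt k\le C\|g_J\|_2+\lambda\sqrt s,\qquad -g^\top\delta\le C\lambda\sqrt s\,\|\delta\|_2. \tag{5.4}$$

**Step 1: the design is well conditioned on $J$.** As $\|z\|_2\le\sqrt n$, Lemma 4(b) gives $\|g_J\|_2\le C(1+\omega\sqrt k)$. For large $c_1$, (5.4) then gives $\omega\sqrt k\le C/c_1+o(1)$. The vector $\delta$ is supported on $J$, so for $c_1$ and $n$ large, Lemma 4(b) and (c) yield

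$$\|X_J\|_2\le C\sqrt n,\qquad n^{-1}\|X\delta\|_1\ge c\|\delta\|_2. \tag{5.5}$$

By (3.4), the quantity $N=\|X_J^\top\xi\|_2/n$ therefore satisfies $N\le C\sqrt{k\ell/n}$.

**Step 2: rate and sparsity.** By (5.5), Jensen's inequality for $h$, (5.2) and (5.4),

$$c\,h(\|\delta\|_2)\le\frac{m^\top X\delta}n=\frac{\xi^\top X\delta}n-g^\top\delta\le(N+C\lambda\sqrt s)\|\delta\|_2.$$

Since $h(t)\ge t(t\wedge1)/2$, this gives the second inequality below. The first follows from (5.2) and (5.5):

$$c\,n^{-1/2}\|m\|_2\le\|\delta\|_2\wedge1\le C(N+\lambda\sqrt s). \tag{5.6}$$

Also $\|g_J\|_2\le N+Cn^{-1/2}\|m\|_2$, because $z=\xi-m$. Inserting this and (5.6) into (5.4) gives

$$c_1\omega\sqrt k\le C(N+c_1\omega\sqrt s). \tag{5.7}$$

Suppose now that $N\le C\omega\sqrt k$. For large $c_1$, the term $N$ in (5.7) is absorbed by the left side, so $k\le Cs$. Then (5.6) and (S) give $\|\delta\|_2=O(r)$, and (5.5) gives the bound on $\|X\delta\|_2$.

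If $p\ge n^{1/4}$, then $\ell\le4\log p$, so Step 1 already gives $N\le C\omega\sqrt k$. This finishes the high-dimensional case.

**Step 3: the case $p<n^{1/4}$.** This step is needed only because (2.1) uses $\log p$ in place of $\ell$. Since $s\le k\le p+1$, (5.6) gives $\|m\|_1/n=O(\sqrt{p\ell/n})$. By (3.3),

$$n^{-1}\|X^\top(\xi-z^*)\|_\infty=O\big(\sqrt\ell\,(p\ell/n)^{3/4}\big)=o(\omega).$$

The processes $z_i^*/(1-\tau)=\mathbb I\{F(u_i)\ge\tau\}/(1-\tau)-1$ are independent martingales in $\tau$, bounded on $\mathcal T$. Doob's inequality and Hoeffding's lemma give

$$\mathbb P\Big(\sup_{\tau\in\mathcal T}\Big|\sum_ix_{ij}z_i^*\Big|>nt\ \Big|\ X\Big)\le2\exp\big(-2\epsilon^2nt^2/\widehat\Sigma_{jj}\big).$$

Thus $\sup_{\mathcal T}\|X^\top z^*\|_\infty\le Cn\omega$ with high probability. It follows that $N\le\sqrt k\,\|X^\top\xi\|_\infty/n\le C\omega\sqrt k$, as Step 2 requires. □

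*Proof of Lemma 3.* Work on the event of Lemma 4(a). Since $M\ge1/\Lambda_{\max}$, the column $\Omega_j$ is feasible in (2.2) when $c_2,c_3$ are large. Part (a) follows from the constraints.

For (b), feasibility gives $\|\widehat d_j\|_1\le\|\Omega_j\|_1\le M$. The identity

$$\widehat d_j-\Omega_j=\Omega\big[(\widehat\Sigma\widehat d_j-e_j)-(\widehat\Sigma-\Sigma)\widehat d_j\big]$$

gives $\|\widehat d_j-\Omega_j\|_\infty\le CM^2\omega$. Both bounds survive symmetrization, because $\Omega$ is symmetric and no entry grows in absolute value.

Write the $j$-th row of either matrix as $(\Omega_j+v)^\top$. From $\|\Omega_j+v\|_1\le\|\Omega_j\|_1$ we get $\|v\|_1\le2M$ and $\|v\|_1\le2\|v_{\operatorname{supp}(\Omega_j)}\|_1\le2\bar s\|v\|_\infty$. By (3.1), $\|v\|_1\le C/M^2\le C$, and hence $\|v\|_2^2\le\|v\|_1\|v\|_\infty\le C\omega$. Therefore $\|X(\Omega_j+v)\|_\infty\le C\sqrt\ell\le CL_n$. Finally,

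$$\widehat\Sigma(\Omega_j+v)-e_j=\big[(\widehat\Sigma\Omega_j-e_j)+(\widehat\Sigma-\Sigma)v\big]+\Sigma v.$$

The bracket has $\ell_\infty$ norm at most $C\omega$, and $\|\Sigma v\|_2\le C\sqrt\omega$. Taking the inner product with $\delta$ completes the proof. □
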